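# Nonholonomic Robot Parking by Monotone Feedback: Modular Exponential Stabilization under Angle Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todorovski, Kim, Astolfi, and Krstić gave modular feedback laws, with strict control Lyapunov functions (CLFs), that stabilize the unicycle asymptotically on four state spaces in polar coordinates. We strengthen asymptotic to exponential stability. Given $\epsilon\in(0,1]$, a single smooth feedback is globally exponentially stabilizing, with strict barrier CLFs, under every pair of open interval constraints on the polar and line-of-sight angles that contain $[-\epsilon,\epsilon]$. Its global decay rates are those of its linearization, whose stable eigenvalues are freely assignable. When the intervals are bounded, so are the steering input and the ratio of velocity to distance. Another tuning achieves any decay rate $\lambda$ with any overshoot constant above one. When both angles are confined to $(-\pi,\pi)$, steering is limited to $\bar\omega$, and velocity is unrestricted, the least overshoot in the tangent barrier metric is asymptotic to $e^{2\pi r}/(4er)^2$ as $r=\lambda/\bar\omega\to\infty$. A rescaling of our feedback attains this asymptotic value.

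## I. Introduction

No continuous static feedback stabilizes the unicycle in Cartesian coordinates [3]. In polar coordinates the obstruction disappears [1]. One may then ask how fast the vehicle can be parked, under which constraints, and with how much steering.

### A. Results preview

Our starting point is [13, Thms. 1–8]. These theorems give global asymptotic stability (GAS) and strict CLFs on four state spaces $\mathcal S_0,\dots,\mathcal S_3$, in which neither angle, the line-of-sight (LoS) angle, the polar angle, or both are confined to $(-\pi,\pi)$. We obtain global exponential stability (GES) on all four with one feedback. Under this feedback the distance never increases, and neither angle grows in magnitude outside a small prescribed band. The constraints therefore hold without barrier terms in the control law.

### B. Literature

*a) Modular designs:* The designs in [13] share the velocity law of Aicardi et al. [1] and assign eigenvalues locally. The four passivity-based CLFs require $k_1k_3\ge k_2^2$. Wang, Han, and Wang [14] give another global strict Lyapunov function for the controller of [1], stated for $k_3\ge k_1$.

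*b) Exponential designs:* Building on Restrepo et al. [9], Kim, Todorovski, and Krstić [7] obtain GES on $\mathcal S_0$ and $\mathcal S_2$ by giving up modularity. The LoS angle is unconstrained in these designs, and the steering contains the squared distance. The inverse optimal laws of [7] cover all four spaces and permit bounded inputs, but guarantee asymptotic stability only. Exponential designs have since been given for other vehicles, including the bicycle [12] and a spatial vehicle [6].

*c) Constrained and monotone motion:* Field-of-view constraints are treated with asymptotic convergence in [10]. Enforcing constraints by excluding overshoot goes back to [8] and is used in [7] to avoid a curb. For reaching a position with free final heading, [5] combines turning in place with a nonincreasing distance, and [11] computes the total turning.

| Design | State spaces | Stability | Steering |
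|---|---|---|---|
| [13, Thms. 1–8] | all four, separate laws | GAS | unbounded at polar-angle barriers |
| [7, Thms. 1, 2] | $\mathcal S_2$, $\mathcal S_0$ | GES | grows with distance |
| [7, Thm. 3] | all four, separate laws | GAS | can be bounded |
| Theorem 1 | all four and narrower ones, one law | GES | bounded for bounded angles |

*Table I. Comparison with the closest results.*

### C. Contributions and Organization

*a) Exponential stability under constraints:* Theorem 1 is the main result. With Proposition 2, it turns the assigned eigenvalues into global decay rates. We take the backstepping structure and composite CLFs from [9], [13]. An angle-dependent velocity gain and the rescaling of both inputs appear in [7]. Our addition is a velocity gate that makes the angles monotone outside the band, together with an averaging argument showing that the resulting stops do not lower the decay rates.

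*b) Optimal overshoot:* Theorems 2 and 3 bound the overshoot without and with steering saturation, with matching lower bounds. The lower bound in Theorem 3 also covers open-loop controls.

*c) Arbitrary gains:* Theorem 4 removes the gain restriction from [13, Thms. 1–4].

*d) Organization:* Sections II and III give the model and definitions, and Section IV the feedback. Sections V–VII contain the theorems, and Section VIII assigns the eigenvalues.

## II. Unicycle in Cartesian and Polar Coordinates

The unicycle is $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=\omega$. Define the distance $\rho>0$, the polar angle $\delta$, and the LoS angle $\gamma$ by $x=-\rho\cos\delta$, $y=-\rho\sin\delta$, and $\theta=\delta-\gamma$. With the angles continued as real variables along the motion,

$$
\dot\rho=-v\cos\gamma,\qquad \dot\delta=\frac v\rho\sin\gamma,\qquad \dot\gamma=\frac v\rho\sin\gamma-\omega. \tag{1}
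$$

We write $X=(\rho,\delta,\gamma)$, $\xi=(\delta,\gamma)$, $|\xi|=|\delta|+|\gamma|$, and $s(\gamma)=\frac12\sin2\gamma$. The symbol $s$ alone means $s(\gamma)$.

## III. Preliminaries

### A. State spaces and stability

Let $I,J$ be open intervals containing zero, possibly unbounded or asymmetric. Let $\Delta:I\to\mathbb R$ and $\Gamma:J\to\mathbb R$ be increasing $C^1$ bijections that vanish at zero, have slope one there, and have convex absolute values. We call $\mathcal S=\{\rho>0\}\times\mathcal T$, with $\mathcal T=I\times J$, an *admissible state space*, and set

$$
|\xi|_{\mathcal T}=|\Delta(\delta)|+|\Gamma(\gamma)|,\qquad |X|_{\mathcal S}=\rho+|\xi|_{\mathcal T}.
$$

Every interval carries such a function: take $\Delta=\delta/(1-\delta/\delta_\pm)$, where $\delta_\pm$ is the endpoint on the side of $\delta$. The spaces $\mathcal S_0,\dots,\mathcal S_3$ use the identity for a free angle and $2\tan(\cdot/2)$ for a confined one.

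Suppose $[-\epsilon,\epsilon]\subset I\cap J$, and put $L_\epsilon=\max\{|\Delta(\pm\epsilon)|,|\Gamma(\pm\epsilon)|\}/\epsilon$. Then $L_\epsilon\ge1$, and $L_\epsilon\to1$ as $\epsilon\to0$. Convexity gives

$$
|\delta|\le|\Delta(\delta)|,\qquad |\Delta(\vartheta\delta)|\le\vartheta|\Delta(\delta)|\ \ (0\le\vartheta\le1),\qquad |\Delta(\delta)|\le L_\epsilon|\delta|\ \ (|\delta|\le\epsilon), \tag{2}
$$

and likewise for $\Gamma$.

**Definition 1.** The origin is *GAS on $\mathcal S$* if solutions starting in $\mathcal S$ remain there and satisfy $|X(t)|_{\mathcal S}\le\beta(|X_0|_{\mathcal S},t)$ for some $\beta\in\mathcal{KL}$. It is *GES on $\mathcal S$*, with overshoot $M$ and rate $\lambda>0$, if moreover

$$
|X(t)|_{\mathcal S}\le Me^{-\lambda t}|X_0|_{\mathcal S},\qquad t\ge0. \tag{3}
$$

**Definition 2.** A $C^1$ function on $\{\rho\ge0\}\times\mathcal T$ is a *strict CLF* if it lies between two $\mathcal K_\infty$ functions of $|X|_{\mathcal S}$ and, at each $X\ne0$, some value of $(v/\rho,\omega)$ makes its derivative along (1) negative.

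### B. Forward velocity feedback

We call a feedback *modular* if $v/\rho$ and $\omega$ are locally Lipschitz functions of $\xi$ alone. The angular dynamics are then independent of $\rho$. The velocity law of [1], [13] has this form, but it cannot give the result we seek.

**Proposition 1.** *Let $\mathcal S$ be admissible. No modular feedback with $v=k_1\rho\cos\gamma$, $k_1>0$, achieves GES on $\mathcal S$ with $\omega$ bounded on the subsets of $\mathcal T$ where $|\xi|$ is bounded.*

*Proof.* Here $\dot\delta=k_1s$. If $I$ is unbounded, then $|\delta(t)|\ge|\delta_0|-k_1t/2$. Start with $\gamma_0=0$ and let $\rho_0\to0$ in (3), which gives $|\Delta(\delta(t))|\le Me^{-\lambda t}|\Delta(\delta_0)|$. When $\Delta$ is the identity, this fails for fixed large $t$ as $|\delta_0|\to\infty$.

If $I$ has a finite endpoint, say $\delta_+>0$, choose $\gamma_0\in(0,\pi/4)$ with $2\gamma_0\in J$. Suppose $\omega$ is bounded on $[0,\delta_+)\times[\gamma_0/2,3\gamma_0/2]$. A solution from $(\delta_0,\gamma_0)$, $\delta_0\ge0$, that remains in $\mathcal T$ stays in this rectangle for a time bounded below independently of $\delta_0$. During that time $\dot\delta$ exceeds a positive constant. This is impossible for $\delta_0$ close to $\delta_+$.

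These arguments cover every $I\ne\mathbb R$, and $I=\mathbb R$ with $\Delta(\delta)=\delta$. **The proposition is asserted only in these cases**, which include $\mathcal S_0,\dots,\mathcal S_3$. Other metrics on $I=\mathbb R$ are excluded from it. ∎

We therefore let the velocity gain depend on the angles:

$$
v=g(\delta,\gamma)\,\rho\cos\gamma,\qquad g\ge0,\quad g(0,0)>0. \tag{4}
$$

### C. Composite Lyapunov functions

Let $\mathcal V$ be $C^1$, positive definite, and proper on $[0,\infty)^2$, with both partial derivatives positive away from the origin. Following [13, Prop. 1], we call $\mathcal V(\rho^2,V_{\delta\gamma})$ and $\mathcal V(V_{\delta\gamma},\rho^2)$ the *composites* of an angular function $V_{\delta\gamma}$.

**Lemma 1.** *Let $V_{\delta\gamma}\in C^1(\mathcal T)$ lie between two $\mathcal K_\infty$ functions of $|\xi|_{\mathcal T}$. If its derivative is negative definite under a modular feedback satisfying (4), then all its composites are strict CLFs.*

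*Proof.* The $\mathcal K_\infty$ bounds follow because $\mathcal V$ is positive definite and proper. Since $\dot\rho=-g\rho\cos^2\gamma\le0$, the derivative of a composite is negative when $\xi\ne0$. When $\xi=0$ and $\rho>0$, it is negative because $g(0,0)>0$. ∎

## IV. Summary of the Feedback Design

*a) Gains:* For $k_1,\dots,k_5>0$, let $-p_2,-p_3$ be the eigenvalues of the Hurwitz matrix

$$
A=\begin{bmatrix}0&k_1\\-(k_3+k_2k_4)&-(k_1k_2+k_4)\end{bmatrix},
$$

and let $p=\min\{\operatorname{Re}p_2,\operatorname{Re}p_3\}$. We require

$$
k_4\ge40k_1k_2,\qquad k_5\ge4p. \tag{5}
$$

Section VIII shows that (5) excludes no stable spectrum. For $\epsilon\in(0,1]$, put

$$
q=\sqrt{k_1/k_3},\qquad \mu=\frac{\epsilon}{2+4k_2+80k_3/k_4},\qquad a=\frac{k_2\mu}2 .
$$

Thus $2\mu\le\epsilon$ and $a\le\epsilon/8$.

*b) Backstepping transformation:* Let $H$ be the smooth nondecreasing step that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and is given in between by

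$$
H(\sigma)=\frac{e^{-1/\sigma}}{e^{-1/\sigma}+e^{-1/(1-\sigma)}}.
$$

Define

$$
\alpha(\delta)=k_2\int_0^\delta H\Big(1-\frac{|\sigma|}\mu\Big)d\sigma,\qquad z=\gamma+\alpha(\delta),\qquad \psi=\int_0^1\cos(2\sigma z-2\alpha)\,d\sigma .
$$

The function $\alpha$ is smooth, odd, and concave on $[0,\infty)$, with $0\le\alpha'\le k_2$. Since $\int_0^1H=1/2$, it equals $a\operatorname{sgn}\delta$ for $|\delta|\ge\mu$. Also $|\psi|\le1$ and $s(\gamma)=-s(\alpha)+\psi z$.

*c) Velocity gate:* Let

$$
c=H\Big(2-\frac{|\delta|}{\mu}\Big),\qquad h=H\Big(-\frac{4s\operatorname{sgn}\delta}{a}\Big),
$$

and set $g=g_0+g_1$, where

$$
g_0=k_1c\,(1+4\sin^2\gamma),\qquad g_1=(1-c)\,h\Big(16k_1+k_5\frac{|\delta|}{|s|}\Big).
$$

We take $g_1=0$ where $s=0$. This function is smooth because $H(\sigma)/\sigma$ extends smoothly through zero and $c=1$ for $|\delta|\le\mu$.

*d) The feedback:* The Monotone Backstepping (MoBa) controller is

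$$
\boxed{\;v=g\rho\cos\gamma,\qquad \omega=gs+k_4z+g_0\Big(\alpha's+\frac{\psi\delta}{q^2}\Big).\;} \tag{6}
$$

It is modular and smooth for all $\xi\in\mathbb R^2$, and it does not involve $I,J,\Delta,\Gamma$. When $|\delta|\ge2\mu$ and approaching the target would increase $|\delta|$, the vehicle turns in place.

## V. The Monotone Backstepping Controller

Below, $K$ denotes constants that depend only on the gains, and $C$ denotes constants that depend only on the gains and $\epsilon$. Set $E(t)=e^{-pt}$ if $p_2\ne p_3$, and $E(t)=(1+t)e^{-pt}$ otherwise.

### A. Exponential stability and strict CLFs

**Theorem 1 (MoBa).** *Consider (1) under (6), with positive gains satisfying (5) and $\epsilon\in(0,1]$. Solutions with $\rho_0>0$ exist for all $t\ge0$. The quantities $\rho$, $\max\{|\delta|,\epsilon\}$, and $\max\{|\gamma|,\epsilon\}$ are nonincreasing, and*

$$
|\omega|\le K|\xi|,\qquad |v|\le K\rho\,(1+|\delta|/\epsilon). \tag{7}
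$$

*The origin is GES on every admissible $\mathcal S$ with $[-\epsilon,\epsilon]\subset I\cap J$, in particular on $\mathcal S_0,\dots,\mathcal S_3$, with*

$$
\rho(t)\le Ce^{-k_1t}\rho_0,\qquad |\xi(t)|_{\mathcal T}\le CL_\epsilon E(t)\,|\xi_0|_{\mathcal T}. \tag{8}
$$

*On each such space, all composites of*

$$
V_{\delta\gamma}=\delta^2+q^2z^2+\big[\Delta(\delta)-\Delta(\operatorname{sat}_\epsilon\delta)\big]^2+\big[\Gamma(\gamma)-\Gamma(\operatorname{sat}_\epsilon\gamma)\big]^2 \tag{9}
$$

*are strict CLFs, where $\operatorname{sat}_\epsilon$ is the projection onto $[-\epsilon,\epsilon]$.*

*Proof.* **Step 1: Input bounds and monotonicity.** Since $\alpha'g_1\equiv0$, the closed loop is

$$
\dot\rho=-g\rho\cos^2\gamma,\qquad\dot\delta=gs,\qquad\dot z=-k_4z-\frac{g_0\psi\delta}{q^2}. \tag{10}
$$

Write $\dot\gamma=-k_4\gamma+d$, where $d=-k_4\alpha-g_0\psi\delta/q^2-g_0\alpha's$. From $g_0\le5k_1c$, $c|\delta|\le2\mu$, (5), and the choice of $\mu$,

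$$
|d|\le k_4|\alpha|+5k_3c|\delta|+\frac{k_4}8|s|\le\frac{k_4}8(\epsilon+|s|). \tag{11}
$$

The definition of $g$ gives

$$
|\dot\delta|\le16k_1|s|+k_5|\delta|. \tag{12}
$$

As $|\alpha|\le k_2|\delta|$ and $|s|\le|\gamma|$, we obtain $|\omega|=|\dot\delta-\dot\gamma|\le|\dot\xi|\le K|\xi|$. Moreover, $h/|s|\le(4/a)\sup_{\sigma>0}H(\sigma)/\sigma\le K/\epsilon$. This proves (7).

If $|\gamma|\ge\epsilon$, then (11) gives $|d|\le\frac{k_4}4\min\{1,|\gamma|\}$. If $|\delta|\ge2\mu$, then $c=0$, and $h>0$ only when $\delta s<0$. Hence

$$
\frac{d|\gamma|}{dt}\le-\frac34k_4|\gamma|\quad(|\gamma|\ge\epsilon),\qquad \frac{d|\delta|}{dt}\le-k_5h|\delta|\quad(|\delta|\ge2\mu). \tag{13}
$$

Monotonicity, existence for all $t\ge0$ with $\rho(t)>0$, and invariance of $\mathcal S$ follow. The strips $|\gamma|\le\epsilon$ and $|\delta|\le2\mu$ are also forward invariant. Let $Q$ be their intersection.

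**Step 2: The CLFs.** For $U=\delta^2+q^2z^2$, equations (10) and $s(\gamma)=-s(\alpha)+\psi z$ give

$$
\tfrac12\dot U=-g_0\,\delta s(\alpha)-g_1|\delta s(\gamma)|-k_4q^2z^2 .
$$

We use $s(\sigma)\ge\sigma/2$ on $[0,1/2]$. Concavity gives $|\alpha|\ge k_2|\delta|/4$ for $|\delta|\le2\mu$. Therefore, for all $\xi$,

$$
\tfrac12\dot U\le-\Big[\frac{k_1k_2}8c+k_5(1-c)h\Big]\delta^2-k_4q^2z^2. \tag{14}
$$

If $|\delta|\ge\mu$ and $|z|\le a/2$, then $-\gamma\operatorname{sgn}\delta\in[a/2,3a/2]$, so $-s\operatorname{sgn}\delta\ge a/4$. Thus

$$
h=1\quad\text{whenever }|\delta|\ge\mu\text{ and }|z|\le a/2. \tag{15}
$$

For $|z|\le a/2$, the bracket in (14) is consequently at least $\min\{k_1k_2/8,k_5\}$. Hence $\dot U$ is negative definite on $\mathbb R^2$. For $|z|>a/2$ and $|\delta|\le2\mu$, we have $|\delta|\le8|z|/k_2$. The two cases together give

$$
\dot U\le-2\lambda_0U\ \text{ on }Q,\qquad \lambda_0=\min\Big\{\frac{k_1k_2}8,\ k_5,\ \frac{k_4q^2}{q^2+64/k_2^2}\Big\}. \tag{16}
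$$

The last two terms of (9) are $C^1$ and are nonincreasing by (13). So $\dot V_{\delta\gamma}\le\dot U$. Since $|\alpha|\le k_2|\delta|$, we have $|\xi|^2/K\le U\le K|\xi|^2$. By (2),

$$
|\Delta(\delta)|-L_\epsilon|\delta|\le|\Delta(\delta)-\Delta(\operatorname{sat}_\epsilon\delta)|\le|\Delta(\delta)|,
$$

and likewise for $\Gamma$. Thus $V_{\delta\gamma}$ lies between positive multiples of $|\xi|_{\mathcal T}^2$, and Lemma 1 applies.

**Step 3: Decay before reaching $Q$.** Let $t_\gamma$ and $t_\delta$ be the first times at which $|\gamma|\le\epsilon$ and $|\delta|\le2\mu$, respectively, and let $t_*=\max\{t_\gamma,t_\delta\}$. Since $p\le(k_1k_2+k_4)/2\le3k_4/4$, (13) shows that $t_\gamma$ is finite and

$$
|\gamma(t)|\le e^{-pt}|\gamma_0|,\qquad t\le t_\gamma. \tag{17}
$$

On $[0,t_\gamma]$ the gate may close many times, so we average over $\gamma$. Put $h_\pm(\gamma)=H(\mp4s/a)$ and $c_\pm=(1-c)\mathbf 1_{\{\pm\delta>0\}}$. Then $c+c_++c_-=1$ and

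$$
\frac{g\cos^2\gamma}{k_1}\ge c\,(1+4\sin^2\gamma)\cos^2\gamma+\sum_\pm c_\pm\,16h_\pm\cos^2\gamma .
$$

The function $(1+4\sin^2\gamma)\cos^2\gamma$ has mean one. For $\mp\gamma\in[\pi/12,\pi/3]$, a quarter of the period $\pi$, we have $h_\pm=1$ and $\cos^2\gamma\ge1/4$. Hence $h_\pm$ has mean at least $1/4$, and $16h_\pm\cos^2\gamma$ has mean at least one.

The weights $c,c_\pm$ are smooth in $\delta$ and vary only where $|\delta|\le2\mu$. By (12), their time derivatives are bounded by $C$. The sign of $\delta$ is constant before $t_\delta$. Lemma A1 in the Appendix now gives, for $t\le t_\gamma$,

$$
\int_0^tg\cos^2\gamma\,d\tau\ge k_1t-C,\qquad\text{and, if also }t\le t_\delta,\quad\int_0^th\,d\tau\ge\frac t4-C. \tag{18}
$$

Suppose $t_\gamma<t_\delta$. On $[t_\gamma,t_\delta)$ we have $\dot z=-k_4z$, with $|z(t_\gamma)|\le2\epsilon$. After a further time of at most $k_4^{-1}\ln(4\epsilon/a)$, (15) gives $h=1$, and then $g\cos^2\gamma\ge16k_1\cos^21\ge k_1$. So (18) extends to $t\le t_*$ with a larger $C$. Together with (13) and $k_5\ge4p$, it yields

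$$
|\delta(t)|\le Ce^{-pt}|\delta_0|,\qquad t\le t_\delta. \tag{19}
$$

In particular, $t_*$ is finite.

For $t<t_*$, the norm $\max\{|\delta|/(2\mu),|\gamma|/\epsilon\}$ exceeds one. The coordinate attaining this maximum has not yet entered its strip, so it obeys (17) or (19). By continuity at $t_*$,

$$
|\xi(t)|\le Ce^{-pt}|\xi_0|,\qquad t\le t_*. \tag{20}
$$

**Step 4: Decay in $Q$.** By (16),

$$
|\xi(t_*+t)|\le K\epsilon e^{-\lambda_0t}. \tag{21}
$$

On $Q$, smoothness gives $|g\cos^2\gamma-k_1|\le C|\xi|$. By (21), the first inequality in (18) therefore holds for all $t\ge0$. This is the radial estimate in (8).

The angular dynamics have linearization $A$, so $|\dot\xi-A\xi|\le C|\xi|^2$ on $Q$. We also have $\|e^{At}\|\le KE(t)$ and $E(t-\tau)E(\tau)\le(1+\tau)E(t)$. For $\phi(t)=|\xi(t_*+t)|/E(t)$, variation of constants gives

$$
\phi(t)\le K|\xi(t_*)|+C\int_0^t(1+\tau)\,|\xi(t_*+\tau)|\,\phi(\tau)\,d\tau .
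$$

Grönwall's inequality and (21) imply $\phi(t)\le C|\xi(t_*)|$. Combining this with (20) and $E(t-t_*)e^{-pt_*}\le E(t)$, we obtain

$$
|\xi(t)|\le CE(t)|\xi_0|,\qquad t\ge0. \tag{22}
$$

**Step 5: The barrier metric.** If $|\delta(t)|\le\epsilon$, then (2) and (22) give $|\Delta(\delta(t))|\le CL_\epsilon E(t)|\xi_0|_{\mathcal T}$. Otherwise, (13) and (19) give $\delta(t)=\vartheta\delta_0$ with $0<\vartheta\le\min\{1,Ce^{-pt}\}$. Then (2) gives $|\Delta(\delta(t))|\le Ce^{-pt}|\Delta(\delta_0)|$. The same argument with (17) applies to $\Gamma$. This completes (8), which implies GES. ∎

**Remark 1.** Every pose with $\rho_0>0$ has a representative with $|\delta_0|,|\gamma_0|\le\pi$. By (7) and the estimates on $\mathcal S_0$, all these poses are parked exponentially, with uniform bounds on $\omega$ and $v/\rho$ and with both angles remaining in $[-\pi,\pi]$. This includes the boundary poses excluded by the barrier laws of [13]. In Cartesian coordinates the conclusion is attractivity and not Lyapunov stability, in agreement with [3], [4].

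### B. Total rotation

**Lemma 2.** *Under the assumptions of Theorem 1,*

$$
\int_0^\infty|\dot\gamma|\,dt\le|\gamma_0|+K\epsilon,\qquad \int_0^\infty|\dot\delta|\,dt\le|\delta_0|+K\epsilon(1+|\gamma_0|). \tag{23}
$$

*Proof.* Each angle is monotone until it enters its strip, which contributes at most $|\gamma_0|$ or $|\delta_0|$. After $t_*$, the contribution is at most $K\epsilon$. This follows from $|\dot\xi|\le K|\xi|$ and (21), since $\lambda_0$ does not depend on $\epsilon$.

If $t_\gamma<t_\delta$, then on $[t_\gamma,t_\delta]$ the function $\alpha$ is constant and $\dot z=-k_4z$. So $\gamma$ is monotone there and varies by at most $2\epsilon$.

If $t_\delta<t_\gamma$, then $\gamma$ is strictly monotone on $[t_\delta,t_\gamma]$, and $s$ changes sign at most $2|\gamma_0|/\pi$ times. Between these changes, $\delta$ is monotone because $g\ge0$, and it varies by at most $4\mu\le2\epsilon$. ∎

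## VI. Overshoot and Steering Saturation

In this section we use the gains

$$
k_1=k_5=1,\quad k_2=\eta,\quad k_3=\eta^{-2},\quad k_4=40\eta^{-3},\qquad 0<\eta\le\tfrac1{10}. \tag{24}
$$

They satisfy (5), because $p\le2p_2p_3/(p_2+p_3)\le41\eta/20$. Given $N>0$ and $\bar\omega\in(0,\infty]$, the *scaled MoBa controller* applies the inputs

$$
\boxed{\;(mv,\ m\omega),\qquad m=\big(N^{-2}+\omega^2/\bar\omega^2\big)^{-1/2},\;} \tag{25}
$$

where $(v,\omega)$ is given by (6). It is smooth and modular, and $|m\omega|<\bar\omega$. Since (1) has no drift, scaling preserves the paths, the monotonicity, and the CLFs.

We write $\tau$ for time in the unscaled loop and put $\Theta(\tau)=\int_0^\tau|\omega|\,d\tau'$.

**Lemma 3.** *In the setting of Theorem 1, let $\lambda>0$ and $r=\lambda/\bar\omega$, and assume that $I$ and $J$ are bounded if $r>0$. Suppose all unscaled solutions in $\mathcal S$ satisfy*

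$$
Y(\tau):=e^{r\Theta(\tau)}\,|X(\tau)|_{\mathcal S}/|X_0|_{\mathcal S}\le R .
$$

*Then, for every $M>R$, the feedback (25) achieves (3) for some $N$.*

*Proof.* By Lemma 2, $r\Theta$ is uniformly bounded. Theorem 1 therefore gives $Y(\tau)\le R_1e^{-\lambda_1\tau}$, with $R_1,\lambda_1>0$ independent of $X_0$. For small $\vartheta>0$,

$$
Y(\tau)\le R^{1-\vartheta}R_1^\vartheta e^{-\vartheta\lambda_1\tau}\le Me^{-\vartheta\lambda_1\tau}.
$$

The scaled time satisfies $1/N\le dt/d\tau\le1/N+|\omega|/\bar\omega$. Thus $\tau\mapsto t$ is a bijection of $[0,\infty)$, and $\lambda t\le\lambda\tau/N+r\Theta(\tau)$. Take $N=\lambda/(\vartheta\lambda_1)$. ∎

### A. Unrestricted steering

**Theorem 2 (Overshoot near one).** *For every admissible $\mathcal S$, $\lambda>0$, and $M>1$, some scaled MoBa controller with $\bar\omega=\infty$ achieves (3). No modular feedback achieves (3) with $M=1$.*

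*Proof.* Under (24) we have $q=\eta$. Since $U$ is nonincreasing,

$$
|\delta(\tau)|\le|\delta_0|+\eta|z_0|\le|\delta_0|+\eta|\xi_0|\le2|\xi_0|.
$$

The first bound in (11) gives $|d|\le\frac{k_4}8(9\eta|\delta|+|\gamma|)$. So $|\gamma|$ decreases whenever $|\gamma|>3\eta|\xi_0|$, and therefore $|\gamma(\tau)|\le|\gamma_0|+3\eta|\xi_0|$. We use monotonicity for an angle outside $[-\epsilon,\epsilon]$, and (2) for an angle inside, to obtain

$$
|\xi(\tau)|_{\mathcal T}\le L_\epsilon(1+4\eta)\,|\xi_0|_{\mathcal T}. \tag{26}
$$

Choose $\eta$ and $\epsilon$ so that $R=L_\epsilon(1+4\eta)<M$. As $\rho$ is nonincreasing, Lemma 3 applies with $r=0$.

For the last claim, take $\gamma_0=0$ and $\delta_0\ne0$. Under a modular feedback the angular motion does not depend on $\rho_0$. Letting $\rho_0\to0$ in (3) with $M=1$ gives $|\Delta(\delta(t))|\le e^{-\lambda t}|\Delta(\delta_0)|$. This contradicts $\dot\delta(0)=0$. ∎

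### B. Saturated steering

**Theorem 3 (Optimal overshoot on $\mathcal S_3$).** *Let $0<\bar\omega<\infty$, $r=\lambda/\bar\omega\ge1$, and*

$$
M_r=\frac{e^{2\pi r}}{(4er)^2}.
$$

1. *Suppose that from every $X_0\in\mathcal S_3$, some measurable input with $|\omega|\le\bar\omega$ and locally integrable $v/\rho$ generates a solution in $\mathcal S_3$ satisfying (3). Then $M\ge M_r$.*
2. *As $r\to\infty$, a scaled MoBa controller with steering bound $\bar\omega$ achieves (3) on $\mathcal S_3$ with $M=(1+O(1/r))M_r$. Its ratio of velocity to distance is bounded, but that bound is not prescribed.*

*Proof.* 1) Take $\delta_0=-\gamma_0=\pi-1/(2r)$. Then $\theta_0=2\pi-1/r$ and $|\xi_0|_{\mathcal T}=4\cot(1/(4r))\le16r$. At $t=(2\pi-2/r)/\bar\omega$, the steering bound gives $|X(t)|_{\mathcal S}\ge|\theta(t)|\ge1/r$. Hence

$$
1/r\le Me^{2-2\pi r}(\rho_0+16r).
$$

Letting $\rho_0\to0$ gives $M\ge M_r$.

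2) Use (24), with $\eta$ so small that

$$
\tau_1:=\frac4{3k_4}\ln\frac{\pi}{\arctan(1/r)}\le\frac1{12}.
$$

Then choose $\epsilon\le\arctan(1/r)$ so small that $L_\epsilon(1+4\eta)\le2$ and the two error terms in (23) total at most $r^{-2}$ on $\mathcal S_3$. We bound the radial and angular parts of $Y$ separately.

*Radial part.* On $[0,\tau_1]$, (12) gives $|\dot\delta|\le8+\pi\le12$, so $\delta$ varies by at most one. For $\tau\ge\tau_1$, (13) gives $|\gamma|\le\arctan(1/r)$, and hence

$$
r|\dot\delta|=r|\tan\gamma|\,g\cos^2\gamma\le-\dot\rho/\rho .
$$

The total variation of $\gamma$ is at most $\pi+1$. Thus $r\Theta(\tau)\le(\pi+2)r+\ln(\rho_0/\rho(\tau))$. Since $\pi+2<2\pi$, we have $e^{r\Theta}\rho\le M_r\rho_0$ for large $r$.

*Angular part.* Put $u_0=2\pi-|\xi_0|$ and $u_1=|\xi(\tau)|$. Since $\xi$ tends to zero, its variation after time $\tau$ is at least $u_1$. By (23), $\Theta(\tau)\le2\pi-u_0-u_1+r^{-2}$. Therefore

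$$
e^{r\Theta(\tau)}\le e^{2\pi r+1/r}\,e^{-ru_0}e^{-ru_1}. \tag{27}
$$

If $u_0+u_1\ge r^{-1/2}$, then (26) and (27) give, for large $r$,

$$
e^{r\Theta}|\xi(\tau)|_{\mathcal T}\le2e^{2\pi r+1-\sqrt r}\,|\xi_0|_{\mathcal T}\le M_r|\xi_0|_{\mathcal T}.
$$

Otherwise $u_0,u_1<r^{-1/2}$. Convexity of the tangent gives $|\xi_0|_{\mathcal T}\ge4\cot(u_0/4)$, and its superadditivity gives $|\xi(\tau)|_{\mathcal T}\le2\tan(u_1/2)$. So

$$
\frac{|\xi(\tau)|_{\mathcal T}}{|\xi_0|_{\mathcal T}}\le\frac12\tan\frac{u_0}4\tan\frac{u_1}2\le\big(1+O(1/r)\big)\frac{u_0u_1}{16}.
$$

Multiplying by (27) and using $u_ie^{-ru_i}\le1/(er)$ yields the bound $(1+O(1/r))M_r$.

Adding the two parts gives $Y\le R$ with $R=(1+O(1/r))M_r$. Apply Lemma 3 with $M=(1+1/r)R$. ∎

## VII. Passivity-Based Controllers with Arbitrary Gains

On $\mathcal S_0,\dots,\mathcal S_3$, the Genova, BoLSA, BoPA, and BAgAl controllers of [1], [13] have the common form

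$$
v=k_1\rho\cos\gamma,\qquad\omega=k_1s+\frac{k_2\Gamma+k_3b\,\Delta\Delta'}{\Gamma'}, \tag{28}
$$

where $b=s/\Gamma$ and $b(0)=1$. The cubic CLF of [13, Thms. 3, 4] serves all four, for all gains, once its coefficient is changed.

**Theorem 4.** *For arbitrary $k_1,k_2,k_3>0$, each feedback (28) renders the origin GAS on its space $\mathcal S_i$. With $q=\sqrt{k_1/k_3}$, $W=\Delta^2+q^2\Gamma^2$, and $\kappa=k_1+k_3+k_2^2/(2k_3)$, all composites of*

$$
V_{\delta\gamma}=\frac{\kappa}{3k_2q}\big[(1+W)^3-1\big]+(\Delta+q\Gamma)^2
$$

*are strict CLFs.*

*Proof.* The closed loop satisfies $\dot\Delta=k_1\Delta'b\Gamma$ and $\dot\Gamma=-k_2\Gamma-k_3\Delta'b\Delta$. Hence $\dot W=-2k_2q^2\Gamma^2$.

Since $\Delta'$ is $1$ or $1+\Delta^2/4$, we have $1\le\Delta'\le1+W$. We also have $1-\Gamma^2\le b\le1$. For $\Gamma=\gamma$, this follows from $0\le1-\sin(2\gamma)/(2\gamma)\le2\gamma^2/3$. For $\Gamma=2\sigma$ with $\sigma=\tan(\gamma/2)$, it follows from $1-b=(3\sigma^2+\sigma^4)/(1+\sigma^2)^2\le3\sigma^2$. Young's inequality now gives

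$$
\begin{aligned}
\frac{d(\Delta\Gamma)}{dt}&=k_1\Delta'b\Gamma^2-k_2\Delta\Gamma-k_3\Delta'b\Delta^2\\
&\le-\frac{k_3}2\Delta^2+\Big[k_1\Delta'+k_3\Delta'\Delta^2+\frac{k_2^2}{2k_3}\Big]\Gamma^2\\
&\le-\frac{k_3}2\Delta^2+\kappa(1+W)^2\Gamma^2 .
\end{aligned}
$$

Using $(\Delta+q\Gamma)^2=W+2q\Delta\Gamma$, we obtain

$$
\dot V_{\delta\gamma}\le-qk_3\Delta^2-2k_2q^2\Gamma^2.
$$

Lemma 1 gives the CLFs. In the coordinates $(\rho,\Delta,\Gamma)$, the closed loop extends smoothly to $\mathbb R^3$. There, $\rho^2+V_{\delta\gamma}$ is positive definite and proper, with negative definite derivative. The $\mathcal{KL}$ estimate follows from Lyapunov's theorem [2, Ch. 4]. ∎

## VIII. Eigenvalue Assignment

**Proposition 2.** *Let $p_1>0$, and let $p_2,p_3$ be positive numbers or a conjugate pair with positive real part. Choose*

$$
k_1=p_1,\qquad 0<k_1k_2\le\min\Big\{\frac{p_2+p_3}{41},\ \frac{p_2p_3}{p_2+p_3}\Big\},
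$$

$$
k_4=p_2+p_3-k_1k_2,\qquad k_3=\frac{p_2p_3}{k_1}-k_2k_4,\qquad k_5=4p.
$$

*These gains are positive and satisfy (5). The linearization of (1), (6) has eigenvalues $-p_1,-p_2,-p_3$, which determine the global rates in (8).*

*Proof.* The first bound on $k_1k_2$ gives $k_4\ge40k_1k_2$. The second, with $k_4<p_2+p_3$, gives $k_3>0$. The linearization is $\operatorname{diag}(-k_1,A)$, as for the backstepping laws of [13]. The matrix $A$ has trace $-(p_2+p_3)$ and determinant $p_2p_3$. ∎

## IX. Conclusion

With an angle-dependent velocity gain, one modular feedback parks the unicycle exponentially under all interval constraints that contain a prescribed band. It has strict CLFs, assigned global rates, and steering that stays bounded at the barriers. Retuned and rescaled, it approaches the least possible overshoot without saturation and, on $\mathcal S_3$ as $\lambda/\bar\omega\to\infty$, with saturation. The vehicle may turn in place, and the bound on $v/\rho$ grows as the band narrows. Curvature constraints and the optimal overshoot under a simultaneous velocity limit are not addressed here.

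## Appendix

The following lemma is the classical integration-by-parts estimate of averaging theory.

**Lemma A1.** *Let $f$ be continuous and $\pi$-periodic, with mean $\bar f$, and let $k,\epsilon>0$. On $[0,t]$, suppose that*

$$
\dot\gamma=-k\gamma+d,\qquad|\gamma|\ge\epsilon,\qquad|d|\le\tfrac k4\min\{1,|\gamma|\},
$$

*and that $w$ is $C^1$ with $|w|,|\dot w|\le B$. Then $\big|\int_0^tw\,(f(\gamma)-\bar f)\,d\tau\big|$ is bounded by a constant depending only on $f,k,\epsilon,B$.*

*Proof.* The function $F(\gamma)=\int_0^\gamma(f-\bar f)$ is periodic, hence bounded. Differentiation gives

$$
w\,(f-\bar f)=-\frac{d}{d\tau}\Big(\frac{wF}{k\gamma}\Big)+\frac1{k\gamma}\Big[w\,(f-\bar f)\,d+\dot wF-wF\frac{\dot\gamma}\gamma\Big].
$$

Both $wF/(k\gamma)$ and the bracket are bounded in terms of $f,k,\epsilon,B$, since $|\dot\gamma/\gamma|\le5k/4$. Finally, $|\gamma(\tau)|\ge\epsilon e^{3k(t-\tau)/4}$, so $\int_0^td\tau/|\gamma|\le4/(3k\epsilon)$. Integration proves the claim. ∎
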